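\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{\bf Dynamic Panel Models with\\ Nonparametric Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies dynamic panel models in which the fixed effect is an entire individual-specific distribution over outcomes. In each period this distribution is tilted by an unknown, time-invariant index function of the lagged outcome and strictly exogenous covariates. Dynamic binary and multinomial logit models are special cases. We assume compact outcome and covariate spaces, a continuous index, and a continuous density of the observables that is positive where the covariates of the last three periods coincide. With four periods after the initial condition, recovering the index is then a well-posed problem: its $L^2$ error is at most a constant times the $L^2$ error in the density. The permutation moments of Dano, Honor\'e and Weidner (2026) yield an estimator that attains, over H\"older classes, the minimax rate of the model without fixed effects. For linear indices they yield $\sqrt n$-asymptotically normal estimators under the rank condition that is necessary for identification. Three periods are not enough. We construct a multinomial logit model, satisfying the same assumptions, in which three periods carry zero information about a state dependence coefficient.
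\end{abstract}

\newpage

\section{Introduction}

A person may repeat a choice because the earlier choice changed her circumstances, or because she has always liked that option. Telling these explanations apart is a basic use of panel data (Heckman, 1981). In short nonlinear panels, fixed effects methods typically do so by assuming that heterogeneity is a finite list of intercepts and that state dependence and covariate effects have a known parametric form. This paper drops both assumptions. We consider
\begin{equation}
P(Y_t\in dy\mid Y_{t-1},\ldots,Y_0,X,A)
=\frac{\exp\{z_0(Y_{t-1},y,X_t)\}\,A(dy)}{\int\exp\{z_0(Y_{t-1},y',X_t)\}\,A(dy')},
\label{model}
\end{equation}
where the index $z_0$ is an unknown function and the fixed effect $A$ is an unknown probability measure, different for each individual. The outcome may be discrete or continuous. Our main result is that, under regularity and overlap conditions, four periods suffice to estimate $z_0$ at the rate that would be optimal if there were no heterogeneity, and that three periods do not suffice.

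The classical way around the incidental parameter problem is conditional likelihood (Andersen, 1970; Chamberlain, 1980). In dynamic logit models with covariates, Honor\'e and Kyriazidou (2000) showed that it remains available for individuals whose covariates are equal in two periods. With continuous covariates this event has probability zero, and their estimator converges more slowly than $\sqrt n$. Moment conditions that hold at all covariate values avoid the need for matching. Following Bonhomme (2012), such conditions were obtained for dynamic logit models by Kitazawa (2022), Honor\'e and Weidner (2025), Dano (2023) and Dobronyi et al.\ (2021).

The closest work is Dano, Honor\'e and Weidner (2026), henceforth DHW. They construct moment conditions by permuting outcomes over time, and observe that this works whenever the static model has a symmetric sufficient statistic for the fixed effect. They prove that these moments identify the parameters of one specification, a multinomial logit with a diagonal state dependence matrix and one slope coefficient. Whether the moments are informative in the general class is left open. Our starting point is that their construction does not depend on the dimension of the fixed effect, so that it applies to \eqref{model}. The moment conditions that we use are theirs. The results on what these moments reveal about $z_0$ are, to our knowledge, new.

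A separate literature identifies dynamic models with latent heterogeneity nonparametrically (Kasahara and Shimotsu, 2009; Hu and Shum, 2012; Arellano, Blundell and Bonhomme, 2017). It allows more general transition laws than \eqref{model}, but it relies on finitely many types or on low-dimensional heterogeneity with completeness conditions. We need neither, because we never recover the distribution of $A$. Chernozhukov et al.\ (2026) allow heterogeneity of unrestricted dimension, but their targets are average effects.

We obtain three results. All are under Assumption~\ref{ass}, which requires compact spaces, a continuous index, and a continuous density of the observables that is positive where $X_2=X_3=X_4$. That event may still have probability zero.

First, with four periods the index is a Lipschitz function of the density of the data, both measured in $L^2$ (Theorem~\ref{th:stable}). Eliminating an infinite-dimensional fixed effect therefore creates no ill-posed inverse problem.

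Second, a method of moments estimator has mean squared error bounded by a constant times the approximation error plus $(1+\log|\cZ|)/n$, for any finite set $\cZ$ of candidate indices (Theorem~\ref{th:oracle}). It is minimax rate optimal over H\"older classes (Corollary~\ref{cor:minimax}). We are not aware of an earlier result of this kind even for binary outcomes. For a linear index, a simple iteration gives a $\sqrt n$-asymptotically normal estimator (Theorem~\ref{th:linear}). This covers the multinomial logit with an unrestricted state dependence matrix.

Third, the fourth period is needed. Three periods suffice for moment conditions to exist, and they suffice in the specification analyzed by DHW. However, we give a multinomial logit model with nine alternatives and covariates in a small cube in which no estimator based on three periods is uniformly $\sqrt n$-consistent (Theorem~\ref{th:three}).

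The argument rests on an identity among the six orderings of the first three outcomes. Where covariates match, a signed sum of the six log likelihood ratios involves the index only through a difference $F(q)-F(a)$. The corresponding combination of moments then has a derivative of the form ``identity minus Markov operator'', which can be inverted modulo constants. A second use of the same inversion extends the bound from the matching set to a neighborhood of fixed width, however rough the estimation error may be.

The assumptions have a cost. They exclude time effects, and they exclude unbounded indices such as the Gaussian example in which DHW find heavy tails. Proposition~\ref{prop:trend} shows that the overlap condition cannot simply be dropped, whatever the length of the panel.

Section~\ref{sec:model} describes the model and Section~\ref{sec:moments} the moment conditions. Section~\ref{sec:stable} establishes well-posedness, and Section~\ref{sec:est} treats estimation. Section~\ref{sec:limits} contains the negative results, and Section~\ref{sec:concl} concludes. Longer proofs are in the appendices.

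\section{Model}
\label{sec:model}

Let $\cY$ and $\cX$ be compact metric spaces with Borel probability measures $\nu$ and $\lambda$ of full support. Finite sets, with the discrete metric, are allowed. Product spaces carry the maximum metric and the product measure. Densities, integrals with no named measure, the inner product $\langle\cdot,\cdot\rangle$ and the $L^2$ norm $\|\cdot\|$ all refer to these measures.

For each individual we observe $W=(Y_0,\ldots,Y_4,X)$, where $Y_t\in\cY$ and $X=(X_1,\ldots,X_4)\in\cX^4$. Individuals are independent and identically distributed. The fixed effect $A$ is a random probability measure on $\cY$ that may depend on $(Y_0,X)$, and \eqref{model} holds for $t=1,\ldots,4$.

When $\cY$ is finite, writing $A(\{q\})\propto e^{A_q}$ gives the dynamic multinomial logit with an unknown utility function. Since $A$ may put zero mass on some alternatives, unobserved individual choice sets are included. When $\cY$ is an interval, \eqref{model} is a dynamic version of the proportional likelihood ratio model (Rathouz and Gao, 2009; Luo and Tsai, 2012) in which each individual has her own baseline distribution. The location, dispersion, skewness and support of that distribution may all be heterogeneous.

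The tilting form is exactly what symmetric sufficiency implies. Let $f(y,\eta,\alpha)>0$ be a static density with index $\eta$ and fixed effect $\alpha$. If a symmetric statistic is sufficient for $\alpha$, then swapping two outcomes changes the likelihood by the factor
\[
\frac{f(y,\eta,\alpha)\,f(y',\eta',\alpha)}{f(y',\eta,\alpha)\,f(y,\eta',\alpha)},
\]
which must be free of $\alpha$. Fixing $y'$, $\eta'$ and a reference value $\alpha'$ shows that $f(y,\eta,\alpha)$ is proportional in $y$ to
$\{f(y,\eta,\alpha')/f(y,\eta',\alpha')\}\,f(y,\eta',\alpha)$. This is a common tilt of an individual baseline. Hence \eqref{model} contains every model of Section~4 of DHW that has a positive density and whose index is a time-invariant function of $(Y_{t-1},X_t)$.

The index needs a normalization. Adding a function of $(r,x)$ to $z(r,y,x)$ leaves \eqref{model} unchanged, and adding a function of $y$ can be absorbed into $A$. The orthogonal projection
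\[
\Pi z=z-\int z\,dy-\iint z\,dr\,dx+\iiint z\,dr\,dy\,dx
\]
removes exactly these terms, and $\|\Pi z\|_\infty\le4\|z\|_\infty$. We call $z$ \emph{normalized} if $\Pi z=z$, that is, if $\int z\,dy=0$ and $\iint z\,dr\,dx=0$.

Fix $B\ge2$ and a nondecreasing function $\omega$ with $\omega(h)\to0$ as $h\to0$.

\begin{assumption}
\label{ass}
Model \eqref{model} holds, and:
\begin{enumerate}
\item[(i)] $z_0$ is normalized, $|z_0|\le B$, and $z_0$ has modulus of continuity $\omega$;
\item[(ii)] $W$ has a density $p\le B$ with modulus of continuity $\omega$;
\item[(iii)] $p\ge1/B$ at all points with $x_2=x_3=x_4$.
\end{enumerate}
\end{assumption}

Let $\cP$ be the set of data generating processes that satisfy Assumption~\ref{ass}. Throughout, $c$ and $C$ are positive constants that depend only on $B$, $\omega$, $(\cY,\nu)$ and $(\cX,\lambda)$, unless stated otherwise.

Parts (ii) and (iii) are the only restrictions on the joint law of $(A,Y_0,X)$, and they concern observables. For finite $\cY$ they hold, for some $B$ and $\omega$, if $(Y_0,X)$ has a continuous positive density and all choice sequences have positive conditional probabilities that are continuous in $X$. Part (iii) is an overlap condition of the type used by Honor\'e and Kyriazidou (2000).

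\section{Moment conditions}
\label{sec:moments}

\subsection{Six transformed models}

Let $\pi=ust$ be an ordering of the periods $1,2,3$. For $\xi=(r,v,q,a,b,x)\in\cY^5\times\cX^4$, let $w^\pi(\xi)$ be the data point with covariates $x$ and outcomes
\[
y_0=r,\qquad y_u=v,\qquad y_s=q,\qquad y_t=a,\qquad y_4=b .
\]
With these $y_j$, define the linear map
\begin{equation}
\begin{split}
\Lambda^\pi z(\xi)={}&z(r,v,x_1)+z(v,q,x_{u+1})+z(q,a,x_{s+1})+z(a,b,x_{t+1})\\
&-\sum_{j=1}^4z(y_{j-1},y_j,x_j).
\end{split}
\label{Lambda}
\end{equation}
Each of the eight terms evaluates $z$ at two distinct outcome coordinates and one covariate coordinate. Hence $\Lambda^\pi$ has norm at most $8$, both in $L^2$ and in the supremum norm. The function
\[
S^\pi(W;z)=\exp\{\Lambda^\pi z(Y_0,Y_u,Y_s,Y_t,Y_4,X)\}
\]
is the likelihood ratio of DHW for the generation order $(u,s,t,4)$. For a function $f$ of the data, write $f_\pi=f\circ w^\pi$, and let
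\[
p^\pi=p_\pi\exp(\Lambda^\pi z_0).
\]
In particular, $p^{123}=p$. Each $p^\pi$ is bounded by $C$ and has modulus of continuity $C\omega$.

\begin{lemma}
\label{lem:perm}
Under Assumption~\ref{ass}, (a) $\iint p^{ust}\,da\,db=\iint p^{uts}\,da\,db$ everywhere, and (b) $p^\pi=p$ at all points with $x_2=x_3=x_4$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Let $L(y,x)=\int e^{z_0(y,y',x)}A(dy')$. Given $(Y_0,X,A)$, the outcomes have law
\[
\prod_{j=1}^4\frac{e^{z_0(y_{j-1},y_j,x_j)}A(dy_j)}{L(y_{j-1},x_j)} .
\]
The denominators multiply to $L(r,x_1)L(v,x_{u+1})L(q,x_{s+1})L(a,x_{t+1})$. Multiplying by $S^\pi(W;z_0)$ therefore gives the law of a chain that starts at $r$ and generates $v,q,a,b$ from \eqref{model} with covariates $x_1,x_{u+1},x_{s+1},x_{t+1}$. Averaging over $(Y_0,X,A)$ gives the measure with density $p^\pi$.

The law of $(v,q)$ in this chain depends on $\pi$ only through $u$. This proves (a) almost everywhere, and hence everywhere by continuity.

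For (b), consider the open set on which $x_2,x_3,x_4$ are at distances less than $h$ from one another. There, each of the last three transitions differs from its counterpart under $\pi=123$ by a factor of at most $e^{2\omega(h)}$. Thus $e^{-6\omega(h)}p\le p^\pi\le e^{6\omega(h)}p$ almost everywhere on that set, and everywhere on it by continuity. Let $h\to0$.
\end{proof}

For $u\in\{1,2,3\}$, let $s<t$ be the other two periods. An instrument is a triple $g=(g_1,g_2,g_3)$ of bounded functions of $(r,v,q,x)$, with $\|g\|^2=\sum_u\|g_u\|^2$. Define
\begin{equation}
m(W;g,z)=\sum_{u=1}^3\Big[g_u(Y_0,Y_u,Y_s,X)\,S^{ust}(W;z)-g_u(Y_0,Y_u,Y_t,X)\,S^{uts}(W;z)\Big].
\label{moment}
\end{equation}
The proof of Lemma~\ref{lem:perm} shows that $\E[m(W;g,z_0)\mid Y_0,X,A]=0$. This is Theorem~1 of DHW for four periods, applied to \eqref{model}.

For a family $(F^\pi)$ of six functions of $\xi$, let $\cT(F^\pi)$ be the triple with components $\iint(F^{ust}-F^{uts})\,da\,db$. Set
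\begin{equation}
R(f,z)=\cT\big(f_\pi e^{\Lambda^\pi z}\big),\qquad
D(f,z)\delta=\cT\big(f_\pi e^{\Lambda^\pi z}\Lambda^\pi\delta\big).
\label{RD}
\end{equation}
Then
\[
\E\,m(W;g,z)=\langle g,R(p,z)\rangle,\qquad R(p,z_0)=0,
\]
and $D=D(p,z_0)$ is the derivative of the moment conditions with respect to the index.

\subsection{An identity among the transformed models}

Assign the signs
\[
\chi_{123}=\chi_{231}=\chi_{321}=1,\qquad \chi_{132}=\chi_{213}=\chi_{312}=-1 .
\]
Swapping the last two entries of $\pi$ reverses the sign, so that
\begin{equation}
\iint\sum_\pi\chi_\pi F^\pi\,da\,db=\cT(F^\pi)_1-\cT(F^\pi)_2-\cT(F^\pi)_3 .
\label{signs}
\end{equation}

\begin{lemma}
\label{lem:identity}
For any function $z$ and any $\xi$ with $x_2=x_3=x_4$,
\[
\sum_\pi\chi_\pi\Lambda^\pi z(\xi)=2\{F(q)-F(a)\},\qquad\text{where } F(\cdot)=z(r,\cdot,x_1)-z(v,\cdot,x_2).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
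Write $[y]=z(r,y,x_1)$ and $[yy']=z(y,y',x_2)$. The first line of \eqref{Lambda} does not depend on $\pi$, and the signs sum to zero. What remains is
\begin{align*}
\pi=132:&\quad+\big([v]+[va]+[aq]+[qb]\big), &\pi=123:&\quad-\big([v]+[vq]+[qa]+[ab]\big),\\
\pi=213:&\quad+\big([q]+[qv]+[va]+[ab]\big), &\pi=231:&\quad-\big([a]+[av]+[vq]+[qb]\big),\\
\pi=312:&\quad+\big([q]+[qa]+[av]+[vb]\big), &\pi=321:&\quad-\big([a]+[aq]+[qv]+[vb]\big).
\end{align*}
These terms sum to $2([q]-[vq])-2([a]-[va])$.
\end{proof}

\section{Identification and stability}
\label{sec:stable}

The two lemmas identify the index in closed form. Where $x_2=x_3=x_4$, Lemma~\ref{lem:perm}(b) gives $\log p_\pi=\log p-\Lambda^\pi z_0$. Applying Lemma~\ref{lem:identity} and using the normalization, we obtain $z_0=\Phi(p)$, where
\begin{equation}
\Phi(f)=\Pi\Big[-\frac12\int\sum_\pi\chi_\pi\log\max\{f_\pi(r,v,q,a,b,x_1,x,x,x),1/B\}\,dv\,da\,db\,dx\Big]
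\label{Phi}
\end{equation}
is a function of $(r,q,x_1)$. The map $\Phi$ satisfies
\begin{equation}
\|\Phi(f)-\Phi(f')\|_\infty\le12B\,\|f-f'\|_\infty .
\label{PhiLip}
\end{equation}

Formula \eqref{Phi} is a matching argument in the tradition of Honor\'e and Kyriazidou (2000). With continuous covariates it evaluates a density on a null set, so it suggests that $z_0$ is hard to estimate. The next theorem shows that this impression is wrong.

\begin{theorem}
\label{th:stable}
There is a constant $c>0$ such that:
\begin{enumerate}
\item[(a)] for every process in $\cP$ and every normalized $\delta\in L^2$,
\[
\|D\delta\|\ge c\,\|\delta\| ;
\]
\item[(b)] any two processes in $\cP$, with indices $z_0,z_0'$ and densities $p,p'$, satisfy
\[
\|p-p'\|\ge c\,\|z_0-z_0'\| .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stable}. Part (a) says that the moments \eqref{moment} respond to every perturbation of the index in proportion to its size. No smoothness is required of $\delta$. Part (b) is global, and the two processes may have entirely different distributions of the fixed effects. It says that a change in state dependence or in covariate effects cannot be disguised, even approximately, by a change in heterogeneity.

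To see the idea, consider a point with $x_2=x_3=x_4$. By \eqref{signs} and the two lemmas,
\[
(D\delta)_1-(D\delta)_2-(D\delta)_3=2\iint p\,\{F(q)-F(a)\}\,da\,db,
\]
with $F=\delta(r,\cdot,x_1)-\delta(v,\cdot,x_2)$. The right side is a positive weight times the difference between $F(Y_2)$ and the conditional mean of $F(Y_3)$. It can be small only if $F$ is nearly constant, which for normalized $\delta$ means that $\delta$ is small.

The difficulty is that a rough $\delta$ may vary greatly between nearby covariate values, so the identity need not be approximately true near the matching set. We resolve this by varying $x_1$ alone, which shows that any roughness of $\delta$ is itself detected by the moments.

\section{Estimation}
\label{sec:est}

We split a sample of $2n$ individuals into two halves. The first half is used to build instruments. Averages over the second half are denoted by $\E_n$.

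\subsection{Preliminary estimator}

Fix a small $\varepsilon>0$. Partition $\cY^5\times\cX^4$ into finitely many cells of positive measure and diameter at most $h$, where $\omega(h)\le\varepsilon/(24B)$.\footnote{The Voronoi cells of a maximal $h/2$-separated set form such a partition, in any compact metric space with a measure of full support.} Let $\tilde p$ be the histogram of the first half, truncated above at $B$, and set
\[
\tilde z=\Phi(\tilde p),\qquad \tilde D=D(\tilde p,\tilde z).
\]
By Hoeffding's inequality and \eqref{PhiLip}, the event
\begin{equation}
\mathcal E=\{\|\tilde p-p\|_\infty\le\varepsilon,\ \|\tilde z-z_0\|_\infty\le\varepsilon\}
\label{event}
\end{equation}
has probability at least $1-C_\varepsilon e^{-n/C_\varepsilon}$, where $C_\varepsilon$ also depends on $\varepsilon$.

Neither $\varepsilon$ nor the partition changes with $n$. The preliminary estimator is therefore inconsistent in general. This is harmless, because the moment conditions are exact for every instrument.

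\subsection{Nonparametric index}

Let $\cZ$ be a finite set of normalized candidate functions, such as a net of a sieve space. Truncate each candidate pointwise to $[\tilde z-\varepsilon,\tilde z+\varepsilon]$, apply $\Pi$, and call the resulting set $\tilde\cZ$. Define
\begin{equation}
\hat z\in\arg\min_{z\in\tilde\cZ}\ \max_{z'\in\tilde\cZ}\ Q_n(z,z'),
\label{minmax}
\end{equation}
where
\[
Q_n(z,z')=\E_n\,m\big(W;\tilde D(z-z'),z\big)-\tfrac12\|\tilde D(z-z')\|^2 .
\]
This is a min--max criterion of the kind studied by Dikkala et al.\ (2020). Such criteria control the violation of the moment conditions. Theorem~\ref{th:stable} converts this into control of the index.

\begin{theorem}
\label{th:oracle}
There are constants $\varepsilon_0$ and $C$ such that, with $\varepsilon=\varepsilon_0$, for every process in $\cP$, every $n$ and every $\cZ$,
\[
\E\|\hat z-z_0\|^2\le C\Big\{\min_{z\in\cZ}\|z-z_0\|^2+\frac{1+\log|\cZ|}{n}\Big\}.
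\]
\end{theorem}

The proofs for this section are in Appendix~\ref{app:est}. The bound involves only the complexity of the index. The density $p$, a function of nine arguments, may be much rougher than $z_0$ without affecting the rate.

\begin{corollary}
\label{cor:minimax}
Let $\cX=[0,1]^{d_x}$ with $d_x\ge1$. Let $\cY$ be either $[0,1]^{d_y}$ or a finite set with at least two points, in which case put $d_y=0$. Take $\nu$ and $\lambda$ uniform, and set $d=2d_y+d_x$. Let $\cP_\beta$ be the part of $\cP$ on which $z_0$ lies in a given H\"older ball of order $\beta>0$ in its continuous arguments, and suppose $\omega(h)\ge h^{\min(\beta,1)}$. Then
\[
\inf_{\hat z}\ \sup_{\cP_\beta}\ \E\|\hat z-z_0\|^2\ \asymp\ n^{-2\beta/(2\beta+d)} .
\]
The estimator \eqref{minmax} attains this rate, and the lower bound holds even when it is known that $A=\nu$ for every individual.
\end{corollary}

\subsection{Linear index}

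Suppose that $z_0=\theta_0'\varphi$, where $\varphi=(\varphi_1,\ldots,\varphi_k)'$ is obtained by applying $\Pi$ to known continuous regressors. The \emph{rank condition} is that $\varphi_1,\ldots,\varphi_k$ are linearly independent. It is necessary for identification.

Let $\tilde G_i=\tilde D\varphi_i$, let $\tilde J$ be the Gram matrix of these $k$ instruments, and let $\psi_n(\theta)$ have components $\E_n\,m(W;\tilde G_i,\theta'\varphi)$. Starting from the coefficient $\theta^{(0)}$ of the $L^2$ projection of $\tilde z$ on $\varphi$, iterate
\begin{equation}
\theta^{(j+1)}=\theta^{(j)}-\tilde J^{-1}\psi_n(\theta^{(j)}).
\label{iter}
\end{equation}
Let $\bar p$ be the cell averages of $p$, and let $\bar G_i=D(\bar p,\Phi(\bar p))\varphi_i$.

\begin{theorem}
\label{th:linear}
Suppose that Assumption~\ref{ass} and the rank condition hold, and fix $\varepsilon$ small enough, depending only on $\cP$ and $\varphi$. With probability tending to one, \eqref{iter} converges geometrically to a root $\hat\theta$ of $\psi_n$. Moreover, $\sqrt n(\hat\theta-\theta_0)$ is bounded in probability uniformly over the processes in $\cP$ with a linear index $\theta_0'\varphi$, and for each of them
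\[
\sqrt n(\hat\theta-\theta_0)\ \to_d\ \mathcal N\big(0,\ J^{-1}\Sigma\,(J^{-1})'\big).
\]
Here $J_{ij}=\langle\bar G_i,D\varphi_j\rangle$ is nonsingular, and $\Sigma$ is the covariance matrix of the variables $m(W;\bar G_i,z_0)$.
\end{theorem}

For finite $\cY$, this includes the general linear specification of DHW, with unrestricted state dependence coefficients $\gamma_{qr}$ and slopes $\beta_q$. It also allows interactions between the lagged choice and the covariates. No global search over $\theta$ is needed.

\section{Limits of the results}
\label{sec:limits}

\subsection{Three periods are not enough}

Consider nine products, $\cY=\{1,2,3\}^2$, described by a brand and a size. Let $\kappa(r,y)$ equal $0$ if $r=y$, equal $1$ if the two products share exactly one attribute, and equal $-1$ if they share none. Let $\cX=[-\tau_0,\tau_0]^9$, take $\nu$ and $\lambda$ uniform, and consider the index
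\begin{equation}
z(r,y,x)=(\log2)\,\mathbf 1\{r=y\}+\theta\,\kappa(r,y)+x_y ,
\label{example}
\end{equation}
up to normalization. The only unknown coefficient is $\theta$, which measures the attraction of products similar to the previous purchase. Let $\cP^*$ be the part of $\cP$ with an index of this form.

\begin{theorem}
\label{th:three}
There exist $\tau_0>0$ and $B$ such that, with $\omega(h)=Bh$, for every $M>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\cP^*}\ P\big(\sqrt n\,|\hat\theta-\theta|\ge M\big)\ \ge\ \tfrac14 ,
\]
where the infimum is over all estimators based on $(Y_0,\ldots,Y_3,X)$ for $n$ individuals. There is a process in $\cP^*$ at which the semiparametric information for $\theta$ in these data is zero. Theorem~\ref{th:stable}(b) fails for the density of these data.
\end{theorem}

The proof is in Appendix~\ref{app:three}. The three regressors in \eqref{example} satisfy the rank condition, so with one more period Theorem~\ref{th:linear} estimates all three coefficients at rate $\sqrt n$. Four is therefore the smallest number of periods for which Assumption~\ref{ass} and the rank condition guarantee that rate.

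The example has a non-diagonal state dependence matrix and covariates of small range. It does not contradict Proposition~1 of DHW. It shows that three-period moment conditions can exist at every covariate value and still be uninformative to first order.

\subsection{The role of overlap}

Without Assumption~\ref{ass}(iii), the rank condition does not bound the information away from zero in a panel of any length.

\begin{proposition}
\label{prop:trend}
Let $\cY=\{0,1\}$, $Y_0=0$ and $z(r,y,x)=\gamma ry+\theta xy$, with $\gamma>0$ known. Suppose that $T\ge2$ periods are observed, with $X_t=\rho^{T-t}$ and $\rho=e^\gamma/(1+e^\gamma)-1/2$. At $\theta=0$, the semiparametric information for $\theta$ has infimum zero over the distributions of $\eta=A(\{1\})/A(\{0\})$ with support $[1/2,2]$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:trend}]
Let $N=\sum_{t<T}Y_t$ and $U(\eta)=\eta(1+\eta)/(1+e^\gamma\eta)$. At $\theta=0$, the likelihood is a factor free of $\eta$ times $(1+\eta)^{-T}U(\eta)^N\eta^{Y_T}$. The rational function $U$ has degree two, so $\eta$ is not a rational function of $U$. The $2T$ functions $U^N\eta^{Y_T}$ are therefore linearly independent. It follows that the nuisance scores consist of all mean-zero functions of $(N,Y_T)$.

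As the distribution of $\eta$ concentrates at $1$, the score for $\theta$ converges to
\[
\sum_{t=1}^T\rho^{T-t}\big(Y_t-\tfrac12-\rho Y_{t-1}\big)=Y_T-\text{constant}.
\]
This is a function of $(N,Y_T)$, so the variance of the efficient score tends to zero.
\end{proof}

\section{Conclusion}
\label{sec:concl}

In the first-order tilting model \eqref{model}, and under Assumption~\ref{ass}, heterogeneity may be an entire distribution and the index may be an unknown function. Four periods still deliver the rates of a model without heterogeneity. Three periods can fail even for a single coefficient in a multinomial logit.

Several matters are not settled here. Our estimators have optimal rates, but we do not claim that they attain the efficiency bound, and our constants deteriorate with the dimension of the covariates. The estimator \eqref{minmax} requires a search over the candidate set, and we give a fast algorithm only for linear indices of fixed dimension. Unbounded indices and time effects call for further arguments. Proposition~\ref{prop:trend} indicates that the latter will also call for further assumptions.

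\appendix

\section{Proof of Theorem~\ref{th:stable}}
\label{app:stable}

\subsection{Auxiliary result}

The following is an $L^2$ form of Doeblin's classical contraction argument.

\begin{lemma}
\label{lem:doeblin}
Let $1/C_0\le k(q,a)\le C_0$, and let $F\in L^2(\nu)$ have mean zero. Then
\[
\|F\|\le C_0(1+C_0^4)\,\Big\|\int k(\cdot,a)\{F(\cdot)-F(a)\}\,da\Big\| .
\]
\end{lemma}

\begin{proof}
Let $K$ be the Markov operator with density $k(q,a)/\int k(q,a')\,da'$, which lies in $[C_0^{-2},C_0^2]$. Write $\osc$ for supremum minus infimum. Then $\osc(KH)\le(1-C_0^{-2})\osc(H)$ for bounded $H$.

Let $G=F-KF$. The function $KF$ is bounded, $KF=KG+K(KF)$, and $\osc(KG)\le2C_0^2\|G\|$. Hence $\osc(KF)\le2C_0^4\|G\|$. Since $F$ has mean zero,
\[
\|F\|\le\|G\|+\tfrac12\osc(KF)\le(1+C_0^4)\|G\| .
\]
Finally, $|G(q)|\le C_0\,|\int k(q,a)\{F(q)-F(a)\}\,da|$.
\end{proof}

\subsection{Part (a)}

Let $h>0$ be small, to be chosen below. Until the last step, constants do not depend on $h$. Partition $\cX$ into finitely many cells $I$ of positive measure and diameter at most $h$. Let $\mu_h$ be the law of three points obtained by drawing a cell $I$ with probability $\lambda(I)$, and then drawing the points independently from $\lambda(\cdot\mid I)$. Each marginal of $\mu_h$ is $\lambda$, and $\mu_h$ has a density bounded by $C_h=\max_I\lambda(I)^{-2}$.

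Let $\|\cdot\|_h$ be the $L^2$ norm when $(x_2,x_3,x_4)$ has law $\mu_h$ and all other coordinates keep their product measure. Because the marginals are unchanged,
\[
\|\Lambda^\pi\delta\|_h\le8\|\delta\|,\qquad\text{and also}\qquad\|D\delta\|_h\le C_h^{1/2}\|D\delta\| .
\]
When $x_2,x_3,x_4$ share a cell, Lemma~\ref{lem:perm}(b) and continuity give, for small $h$,
\begin{equation}
|p^\pi-p|\le C\omega(h),\qquad \frac1{2B}\le p^\pi\le C .
\label{tube}
\end{equation}
Define the within-cell variation of $\delta$ by
\[
\Omega^2=\int\{\delta(r,y,x)-\delta(r,y,x')\}^2\,dr\,dy\,\mu_h(dx,dx',dx'').
\]

\paragraph{Step 1: The moments control the within-cell variation.}
Take $x=(x_1,x_2,x_3,x_4)$ and $x'=(x_1',x_2,x_3,x_4)$, where $x_1,x_1'$ share a cell and $x_2,x_3,x_4$ share a possibly different cell. Let
\[
e(\cdot)=\delta(r,\cdot,x_1)-\delta(r,\cdot,x_1'),
\]
which has mean zero because $\delta$ is normalized. The first covariate enters \eqref{Lambda} in only two terms, so
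\begin{align*}
\Lambda^{213}\delta|_x-\Lambda^{213}\delta|_{x'}&=e(v)-e(q),\\
\Lambda^{231}\delta|_x-\Lambda^{231}\delta|_{x'}&=e(v)-e(a).
\end{align*}
By Lemma~\ref{lem:perm}(a), it follows that
\[
(D\delta)_2|_x-(D\delta)_2|_{x'}=-\iint p^{231}|_x\,\{e(q)-e(a)\}\,da\,db+E_1 .
\]
The remainder comes from replacing $p^\pi|_{x'}$ by $p^\pi|_x$, and satisfies
\[
|E_1|\le C\omega(h)\iint\big(|\Lambda^{213}\delta|+|\Lambda^{231}\delta|\big)\big|_{x'}\,da\,db .
\]

For fixed $(r,v,x,x')$, apply Lemma~\ref{lem:doeblin} with $k=\int p^{231}\,db$, which is bounded above and below by \eqref{tube}. Square the resulting inequality. Integrate over $(r,v)$, over $(x_1,x_1')$ drawn from a two-point marginal of $\mu_h$, and over an independent $(x_2,x_3,x_4)$ drawn from $\mu_h$. Both $x$ and $x'$ then have law $\lambda\otimes\mu_h$, and we obtain
\begin{equation}
\Omega\le C\big\{\|D\delta\|_h+\omega(h)\|\delta\|\big\}.
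\label{step1}
\end{equation}

\paragraph{Step 2: The moments and the within-cell variation control the index.}
Let $\bar\Lambda^\pi\delta$ be $\Lambda^\pi\delta$ with $x_3$ and $x_4$ replaced by $x_2$. Four terms of \eqref{Lambda} change, each by a function whose $\|\cdot\|_h$ norm is $\Omega$. Hence $\|\Lambda^\pi\delta-\bar\Lambda^\pi\delta\|_h\le4\Omega$. By \eqref{signs}, \eqref{tube} and Lemma~\ref{lem:identity},
\[
(D\delta)_1-(D\delta)_2-(D\delta)_3=2\iint p\,\{F(q)-F(a)\}\,da\,db+E_2,
\]
where $F=\delta(r,\cdot,x_1)-\delta(v,\cdot,x_2)$ and $\|E_2\|_h\le C\{\Omega+\omega(h)\|\delta\|\}$.

The function $F$ has mean zero. Since $\iint\delta\,dr\,dx=0$, the integral of $\|F\|^2$ over $(r,v,x_1,x_2)$ equals $2\|\delta\|^2$. Applying Lemma~\ref{lem:doeblin} with $k=\int p\,db$, squaring and integrating gives
\begin{equation}
\|\delta\|\le C\big\{\|D\delta\|_h+\Omega+\omega(h)\|\delta\|\big\}.
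\label{step2}
\end{equation}

\paragraph{Step 3: Choice of $h$.}
Together, \eqref{step1} and \eqref{step2} give $\|\delta\|\le C\|D\delta\|_h+C\omega(h)\|\delta\|$. Fix $h$ with $C\omega(h)\le1/2$. Then $\|\delta\|\le2CC_h^{1/2}\|D\delta\|$, which proves part (a).

\subsection{Part (b)}

We first record a consequence of part (a) that is also used for estimation.

\begin{lemma}
\label{lem:local}
There is a constant $\varepsilon_0\in(0,1]$ with the following property. Suppose that $\|f-p\|_\infty\le\varepsilon_0$, and that $\bar z,z,z'$ are normalized and within $8\varepsilon_0$ of $z_0$ in the supremum norm. Then $\bar D=D(f,\bar z)$ satisfies $c\|\delta\|\le\|\bar D\delta\|\le C\|\delta\|$ for all normalized $\delta$, and
\[
\|R(p,z)-R(p,z')-\bar D(z-z')\|\le\tfrac18\|\bar D(z-z')\| .
\]
\end{lemma}

\begin{proof}
The weights $f_\pi e^{\Lambda^\pi\bar z}$ are uniformly within $C\varepsilon_0$ of $p^\pi$, so $\|(\bar D-D)\delta\|\le C\varepsilon_0\|\delta\|$. By the mean value theorem, $p_\pi(e^{\Lambda^\pi z}-e^{\Lambda^\pi z'})$ equals $\Lambda^\pi(z-z')$ times a weight that is also uniformly within $C\varepsilon_0$ of $p^\pi$. The left side of the displayed inequality is thus at most $C\varepsilon_0\|z-z'\|$. Both claims follow from part (a) when $\varepsilon_0$ is small.
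\end{proof}

Suppose first that $\|p-p'\|_\infty\le\varepsilon_0/(12B)$. Then $\|z_0-z_0'\|_\infty\le\varepsilon_0$ by \eqref{PhiLip}. We have $R(p,z_0)=R(p',z_0')=0$, and $R$ is linear in its first argument. Lemma~\ref{lem:local} therefore gives
\[
c\|z_0'-z_0\|\le\|R(p,z_0')\|=\|R(p-p',z_0')\|\le C\|p-p'\| .
\]
Otherwise, the common modulus of continuity implies that $|p-p'|\ge\varepsilon_0/(24B)$ on a ball of fixed radius. By compactness and full support, such balls have measure bounded away from zero. Thus $\|p-p'\|\ge c$, while $\|z_0-z_0'\|\le2B$. This proves part (b).

\section{Proofs for Section~\ref{sec:est}}
\label{app:est}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Take $\varepsilon_0$ from Lemma~\ref{lem:local}. We always have $\|\tilde z\|_\infty\le12\log B$, so $\hat z$ is bounded. The complement of the event $\mathcal E$ in \eqref{event} therefore contributes at most $C/n$ to the risk. Condition on a first half for which $\mathcal E$ occurs.

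Since $z_0$ lies in $[\tilde z-\varepsilon_0,\tilde z+\varepsilon_0]$, truncation moves each candidate pointwise closer to $z_0$, and to within $2\varepsilon_0$ of it. The projection $\Pi$ fixes $z_0$ and is an $L^2$ contraction. Hence all elements of $\tilde\cZ$ are within $8\varepsilon_0$ of $z_0$ in the supremum norm, and some $z^*\in\tilde\cZ$ satisfies
\[
\|z^*-z_0\|\le\min_{z\in\cZ}\|z-z_0\| .
\]
Write $R(z)=R(p,z)$. By Lemma~\ref{lem:local}, $\|R(z^*)\|\le C\|z^*-z_0\|$.

For $z,z'\in\tilde\cZ$ and $g=\tilde D(z-z')$, the variable $m(W;g,z)$ is bounded by $C$. Its mean is $\langle g,R(z)\rangle$, and its second moment is at most $C\|g\|^2$ because $p\le B$. For $t>0$, let $\zeta=\{\log(2|\cZ|^2)+t\}/n$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, all pairs satisfy
\[
\big|\E_n\,m(W;g,z)-\langle g,R(z)\rangle\big|\le C\|g\|\sqrt\zeta+C\zeta\le\tfrac18\|g\|^2+C\zeta .
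\]
On this event,
\[
\max_{z'}Q_n(z^*,z')\le\sup_{y\ge0}\big\{y\|R(z^*)\|-\tfrac38y^2\big\}+C\zeta\le\|R(z^*)\|^2+C\zeta .
\]

Now let $g=\tilde D(\hat z-z^*)$. By Lemma~\ref{lem:local}, $R(\hat z)=R(z^*)+g+e$ with $\|e\|\le\|g\|/8$. Hence
\[
Q_n(\hat z,z^*)\ge\tfrac14\|g\|^2-\|g\|\,\|R(z^*)\|-C\zeta .
\]
By the definition of $\hat z$, the left side is at most $\max_{z'}Q_n(z^*,z')$. Therefore $\|g\|^2\le C\{\|R(z^*)\|^2+\zeta\}$. Since $\|g\|\ge c\|\hat z-z^*\|$, we obtain
\[
\|\hat z-z_0\|^2\le C\{\|z^*-z_0\|^2+\zeta\}.
\]
Integrating this tail bound over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The H\"older ball has a $\varrho$-net in the supremum norm with logarithmic cardinality at most $C\varrho^{-d/\beta}$ (van der Vaart and Wellner, 1996, Theorem~2.7.1). Apply $\Pi$ to the net, take $\varrho=n^{-\beta/(2\beta+d)}$, and use Theorem~\ref{th:oracle}. This gives the upper bound.

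For the lower bound, let $A=\nu$ and let $(Y_0,X)$ be uniform. Fix a nonzero smooth function with mean zero and support inside $(0,1)$. Divide $[0,1]^d$ into $k^d$ equal cubes. Let $b_j$ be the product over coordinates of this function, rescaled to cube $j$. If $\cY$ is finite, multiply $b_j$ by a fixed nonzero mean-zero function of $y$.

The functions $z_\sigma=\tau k^{-\beta}\sum_j\sigma_jb_j$, for $\sigma\in\{0,1\}^{k^d}$, are normalized. For small $\tau$ and all $k$, they lie in the H\"older ball and generate densities in $[1/2,2]$ with modulus of continuity $h^{\min(\beta,1)}$. The processes thus belong to $\cP_\beta$. The Kullback--Leibler divergence between any two of them, for the whole sample, is at most $Cn\tau^2k^{-2\beta}$.

By the Varshamov--Gilbert bound, at least $2^{k^d/8}$ of the $z_\sigma$ are at pairwise squared distance at least $c\tau^2k^{-2\beta}$. Take $k=\lceil n^{1/(2\beta+d)}\rceil$ and $\tau$ small. Fano's method (Tsybakov, 2009, Lemma~2.9 and Theorem~2.5) gives the lower bound.
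\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Constants may now depend on $\varphi$. Take $\varepsilon\le\varepsilon_0$ and condition on a first half in $\mathcal E$. By Lemma~\ref{lem:local} and the rank condition, the norm
\[
|\theta|_*=\|\tilde D(\theta'\varphi)\|=(\theta'\tilde J\theta)^{1/2}
\]
is uniformly equivalent to the Euclidean norm. Choose a constant $\varrho>0$ such that $\|(\theta-\theta_0)'\varphi\|_\infty\le8\varepsilon_0$ on the ball $\mathcal B=\{|\theta-\theta_0|_*\le\varrho\}$. We have $|\theta^{(0)}-\theta_0|_*\le C\varepsilon$, so $\theta^{(0)}\in\mathcal B$ when $\varepsilon$ is small enough.

Let $\psi(\theta)=\langle\tilde G,R(p,\theta'\varphi)\rangle$ and $H(\theta)=\theta-\tilde J^{-1}\psi(\theta)$. Then $H(\theta_0)=\theta_0$. For $\theta_1,\theta_2\in\mathcal B$,
\[
H(\theta_1)-H(\theta_2)=-\tilde J^{-1}\langle\tilde G,e\rangle,
\]
where $e$ is the remainder in Lemma~\ref{lem:local}. The $|\cdot|_*$ norm of the right side is the norm of the projection of $e$ on the span of the instruments. It is therefore at most $|\theta_1-\theta_2|_*/8$.

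The summands of $\psi_n$ and their first two derivatives in $\theta$ are uniformly bounded on $\mathcal B$. Hence $\psi_n-\psi$ and its derivative converge to zero in probability, uniformly over $\mathcal B$ and over the processes considered. With probability tending to one, the map in \eqref{iter} is thus a contraction of $\mathcal B$ into itself with constant $1/4$. Its fixed point satisfies
\[
|\hat\theta-\theta_0|_*\le\tfrac43|\tilde J^{-1}\psi_n(\theta_0)|_*=O_p(n^{-1/2})
\]
uniformly, since $\psi_n(\theta_0)$ is an average of bounded mean-zero variables.

The partition is fixed, so $\tilde p\to\bar p$ and $\tilde G\to\bar G$ uniformly, in probability. The moments have mean zero at $z_0$ for every instrument. Replacing $\tilde G$ by $\bar G$ therefore changes $\psi_n(\theta_0)$ by $o_p(n^{-1/2})$. The derivative of $\psi_n$ converges to $J$ along any sequence tending to $\theta_0$. The contraction bound on $H$, applied with $\bar p$ in place of $\tilde p$, shows that $J$ is nonsingular. A mean value expansion and the central limit theorem give the limit distribution.
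\end{proof}

\section{Proof of Theorem~\ref{th:three}}
\label{app:three}

Let $Y_0$ and $X$ be independent and uniform. Identify $A$ with a vector $\eta$ in the probability simplex. Write $P(y_1,y_2,y_3\mid\eta)$ for the path probabilities at $\theta=0$, given $Y_0=r$ and $X=x$, and write $\dot P$ for their derivatives in $\theta$. With $K_t(r,y)=\exp z(r,y,x_t)$, the three-period moments of DHW are
\[
m_q=\mathbf 1\{y_2=q\}\,S-\mathbf 1\{y_1=q\},\qquad
S=\frac{K_1(r,y_2)K_3(y_2,y_1)K_2(y_1,y_3)}{K_1(r,y_1)K_2(y_1,y_2)K_3(y_2,y_3)} .
\]
They have conditional mean zero for every $(\theta,\eta)$. From now on, $K_t$, $S$ and $m_q$ are evaluated at $\theta=0$.

\paragraph{Step 1: There are no other moment conditions.}
Suppose that the nine numbers $x_{2,k}-x_{3,k}$ are distinct, which holds for almost every $x$. We show that any $m$ with $\sum_ym(y)P(y\mid\eta)=0$ for all $\eta$ is a linear combination of the $m_q$. This is the case of Conjecture~1 of DHW that we need. The argument uses poles, in the spirit of Dano (2023).

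Define the linear forms
\[
U_i=\sum_kK_2(i,k)\eta_k,\qquad V_j=\sum_kK_3(j,k)\eta_k,
\]
\[
\ell_{ij}=\sum_km(i,j,k)K_1(r,i)K_2(i,j)K_3(j,k)\,\eta_k .
\]
The hypothesis is the identity of rational functions
\begin{equation}
\sum_{i,j}\frac{\eta_i\eta_j\,\ell_{ij}}{U_iV_j}=0 .
\label{rational}
\end{equation}

The forms $U_i$ and $V_j$ are linearly independent, and their span contains no other $U_{i'}$, no other $V_{j'}$ and no coordinate $\eta_l$. To see this, consider a linear relation among any three such forms. On all but at most three coordinates it reads $\alpha e^{x_{2,k}}+\alpha'e^{x_{3,k}}=0$, which forces $\alpha=\alpha'=0$. What is left of the relation would then give $U_{i'}=U_i$, $V_{j'}=V_j$ or $\eta_l=0$, unless all its coefficients vanish.

Multiply \eqref{rational} by $U_iV_j$ and evaluate it at a generic point of $\{U_i=V_j=0\}$. This shows that $\ell_{ij}$ vanishes on that subspace, so $\ell_{ij}=u_{ij}U_i+v_{ij}V_j$ for some scalars. Then \eqref{rational} becomes
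\[
\sum_j\frac{\eta_j\sum_iu_{ij}\eta_i}{V_j}+\sum_i\frac{\eta_i\sum_jv_{ij}\eta_j}{U_i}=0 .
\]
Each remaining pole must cancel. Hence $\sum_iu_{ij}\eta_i=g_jV_j$ and $\sum_jv_{ij}\eta_j=g_i'U_i$ for some vectors $g$ and $g'$, and the identity then gives $g'=-g$. Thus $u_{ij}=g_jK_3(j,i)$ and $v_{ij}=-g_iK_2(i,j)$. Substituting back yields $m=\sum_qg_qm_q/K_1(r,q)$.

\paragraph{Step 2: A distribution of the fixed effects at which these moments are flat.}
Differentiating the moment conditions in $\theta$, and using the symmetry of $\kappa$, gives $\sum_ym_q\dot P=-e_q(\eta;r,x)$, where
\[
e_q=\sum_{a,b}(PS)(a,q,b\mid\eta)\,\Delta(q,a,b),
\]
\[
\Delta(q,a,b)=\kappa(r,q)-\kappa(r,a)+\kappa(a,b)-\kappa(q,b).
\]
At $x=0$ all periods have the same kernel $K(r,y)=2^{\mathbf 1\{r=y\}}$, so $(PS)(a,q,b\mid\eta)=P(q,a,b\mid\eta)$.

We claim that if $g\in\mathbb R^9$ satisfies $g'e(\eta;r,0)\ge0$ for all $\eta$ in the open simplex, then $g=0$. By continuity, the inequality also holds when $\eta$ puts mass $1-\tau$ on $i$ and mass $\tau$ on $j\ne i$. Since $\Delta(q,q,b)=0$, only the paths $(i,j,i)$ and $(j,i,i)$ contribute at order $\tau$. Their probabilities are $\tau/2$ and $\tau K(r,j)/K(r,i)$, up to $O(\tau^2)$. Letting $\tau\to0$ gives
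\begin{equation}
\{\kappa(r,i)-\kappa(r,j)+\kappa(i,j)\}\Big\{\frac{g_i}2-\frac{K(r,j)}{K(r,i)}\,g_j\Big\}\ge0 .
\label{edge}
\end{equation}

For each $i\ne r$ and each sign $\varsigma=\pm1$, there is $j\notin\{i,r\}$ with $\kappa(r,j)=\kappa(r,i)$ and $\kappa(i,j)=\varsigma$. By symmetry it suffices to check this for $r=(1,1)$ and two values of $i$. For $i=(1,2)$, take $j=(1,3)$ or $(2,1)$. For $i=(2,2)$, take $j=(2,3)$ or $(3,3)$.

Applying \eqref{edge} to $(i,j)$ and to $(j,i)$ gives $\varsigma(g_i-2g_j)\ge0$ and $\varsigma(g_j-2g_i)\ge0$. Adding twice the second inequality to the first gives $\varsigma g_i\le0$. Both signs occur, so $g_i=0$ for all $i\ne r$. Taking $j=r$ in \eqref{edge} now gives $\kappa(r,i)g_r\le0$ for all $i\ne r$, so $g_r=0$. This proves the claim.

By the claim, the origin is interior to the convex hull of the vectors $e(\eta;r,0)$. Hence there are interior points $\eta^1,\ldots,\eta^N$ such that, for each $r$, every vector in $\mathbb R^9$ is a combination of the $e(\eta^l;r,0)$ with strictly positive coefficients. Let $F_0$ be the uniform distribution on a closed ball inside the open simplex. The equation
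\[
\int e(\eta;r,x)\,F_0(d\eta)+\sum_lw_l\,e(\eta^l;r,x)=0
\]
has a solution with all $w_l>0$ at $x=0$, and its derivative in $w$ has full row rank. By the implicit function theorem, it has a smooth positive solution $w(r,x)$ on $\cX^4$ when $\tau_0$ is small.

Let $F(\cdot\mid r,x)$ be the probability measure proportional to $F_0$ plus masses $w_l(r,x)$ at the points $\eta^l$. Then
\begin{equation}
\int e(\eta;r,x)\,F(d\eta\mid r,x)=0\qquad\text{for all }(r,x).
\label{flat}
\end{equation}
With $\theta=0$, this defines a process whose four-period density is positive and smooth in $x$. Choose $B$ so large that Assumption~\ref{ass} holds with slack, for $\omega(h)=Bh$.

\paragraph{Step 3: Zero information.}
Let $\dot\ell=\int\dot P\,dF/\int P\,dF$ be the score for $\theta$ in the three-period data. For a Lipschitz function $k(\eta,r,x)$ with $\int k\,dF=0$, let
\[
t_k=\E[k\mid Y_0,\ldots,Y_3,X]
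\]
be the score of the corresponding perturbation of $F$. Both $\dot\ell$ and $t_k$ have mean zero given $(Y_0,X)$.

Let $m$ be square integrable, with $\E[m\mid Y_0,X]=0$, and orthogonal to every $t_k$. Lipschitz functions are dense in $L^2$, so $\E[m\mid Y_0,X,\eta]=0$ almost surely. This conditional mean is a rational function of $\eta$ and $F$ dominates $F_0$, so for almost every $x$ it vanishes identically in $\eta$. By Step~1, $m$ is a combination of the $m_q$ with coefficients that depend on $(Y_0,X)$. By \eqref{flat}, $\E[m\dot\ell]=0$. Hence $\dot\ell$ lies in the closure of the linear space of the $t_k$, and the information for $\theta$ is zero.

The rest is the standard argument from zero information to rates, as in Chamberlain (1986). Given $M$, choose $k$ with $\E(\dot\ell-t_k)^2\le(6M)^{-2}$. The processes with coefficient $\theta$ and fixed effects distribution $(1-\theta k)F$ belong to $\cP^*$ for small $\theta$. Their three-period densities satisfy, uniformly,
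\begin{equation}
p_\theta=p_0\{1+\theta(\dot\ell-t_k)+O(\theta^2)\}.
\label{path}
\end{equation}

Take $\theta_n=2M/\sqrt n$. The $\chi^2$ divergence between the laws of the sample under $\theta_n$ and under $0$ is at most $e^{1/9}-1+o(1)$. Their total variation distance is therefore eventually below $1/4$. No estimate can be at distance less than $M/\sqrt n$ from both $0$ and $\theta_n$. So under one of the two processes the error is at least $M/\sqrt n$ with probability at least $3/8$.

Finally, \eqref{path} shows that $\|p_\theta-p_0\|/|\theta|$ can be made arbitrarily small, while the normalized indices differ by $|\theta|\,\|\Pi\kappa\|$ with $\Pi\kappa\ne0$. Hence Theorem~\ref{th:stable}(b) fails for three periods. \rule{0.5em}{0.5em}

\end{document}
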